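# Efficiency of the $C_p$ Criterion for ANOVA Models with Order Restrictions: A Necessary and Sufficient Condition

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study model selection in the normal one-way ANOVA model when each candidate restricts the means by a connected partial order. The unbiased $C_p$ criterion penalizes the number $\hat m$ of distinct fitted means. We determine the classes of orders for which this criterion selects an asymptotically best model. The answer is given by the *loop number* $\lambda$ of an order, which is the largest $t$ such that turning some inequalities into equalities produces the loop ordering $\theta_0\le\theta_j\le\theta_{t+1}$ $(j=1,\dots,t)$. We prove that $\mathrm E[\hat m]$ is at most an absolute constant times $\lambda^2$ times the standardized estimation risk, for all sample sizes and all true means. Conversely, the ratio can exceed $\sqrt\lambda/11$ after such pooling. Now consider a class of orders closed under pooling, and assume Shibata's condition and diverging residual degrees of freedom. Then the $C_p$ criterion is asymptotically efficient throughout the class if and only if the loop numbers are bounded. In particular, it is efficient for all orders whose Hasse diagram is a tree, and it is not efficient for the class of matrix orders and their poolings.

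*Key Words*: Order restriction, Isotonic regression, $C_p$, Asymptotic efficiency, Degrees of freedom, Graph minor.

## 1. Introduction

When the means of an ANOVA model obey an order restriction, the number of parameters is no longer the right penalty for model selection (Anraku, 1999). Inatsu (2016a, b) derived corrected criteria for the Simple Ordering (SO) and the Tree Ordering (TO). Their penalty is $2(\hat m+1)$, where $\hat m$ is the number of distinct fitted means. For the TO, Inatsu (2016b) showed that the resulting version of Mallows' (1973) $C_p$ is the uniformly minimum-variance unbiased estimator (UMVUE) of the prediction risk. The underlying degrees-of-freedom formula holds for every order (Meyer and Woodroofe, 2000; Kato, 2009; Chen *et al.*, 2020).

However, a criterion is used to choose a model, and unbiasedness does not show that the choice is good. For linear models, Shibata (1981) and Li (1987) proved that $C_p$ is asymptotically efficient: the loss of the selected model divided by the smallest loss tends to one. Their proofs use the fact that the dimension of a linear model is at most its standardized risk $R$. Under an order restriction, the general inequality points the other way. Meyer and Woodroofe (2000) showed that $R\le \mathrm E[\hat m]$ for a correct model, and Bellec (2021) bounded the loss under the SO by $\hat m$ times a logarithmic factor.

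Bellec and Zhang (2021) gave oracle inequalities for unbiased risk estimates of general Lipschitz estimators. Their remainder is polynomial in the number of candidates. It also contains a term governed by the derivatives of the estimators, which in general can dominate the risk. Risk bounds for isotonic regression (Zhang, 2002; Han *et al.*, 2019; Deng and Zhang, 2020) do not remove this term. What is needed is a *lower* bound on $R$ in terms of $\mathrm E[\hat m]$ at every mean vector, and we have not found one in the literature.

In this paper, we show that there is exactly one obstruction, namely a large loop ordering. We attach a loop number $\lambda$ to every connected order and prove that
$$\mathrm E[\hat m]\le C_0\lambda^2R,$$
where $C_0$ is an absolute constant. The bound holds for all numbers of clusters and all sample sizes, and the candidate model need not be correct. We have $\lambda=1$ whenever the Hasse diagram is a tree, however wide the tree is. We then prove that Shibata's theorem extends to a class of orders closed under pooling if and only if $\lambda$ is bounded on the class. When $\lambda$ is unbounded, the UMVUE can choose the far worse of two correct models with probability tending to $1/2$.

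The paper proceeds as follows. In Section 2, we define the models and the loop number. In Section 3, we compare $\mathrm E[\hat m]$ with the risk. In Section 4, we give an oracle inequality and characterize efficiency. In Section 5, we construct the example that proves the converse statements. Section 6 concludes, and the longer proofs are in the Appendices.

## 2. ANOVA model with a general order restriction

In this section, we introduce the models, the loop number and the criterion.

### 2.1. True and candidate models

We observe independent variables
$$Y_{ij}\sim N(\mu_i,\sigma^2),\qquad i=1,\dots,k^*,\quad j=1,\dots,N_i,$$
where $\mu=(\mu_1,\dots,\mu_{k^*})'$ and $\sigma^2>0$ are unknown. Put $N=\sum_iN_i$ and $\nu=N-k^*$, and assume $\nu\ge3$.

A *candidate model* $\mathcal M$ consists of a partition $Q_1,\dots,Q_k$ of $\{1,\dots,k^*\}$ and a partial order $P$ on $V=\{1,\dots,k\}$. It states that the mean equals a common value $\theta_v$ on each $Q_v$, and that $\theta$ is *isotone*, that is, $\theta_v\le\theta_{v'}$ whenever $v\preceq v'$. These mean vectors form a closed convex cone $K\subset\mathbb R^{k^*}$. The model is *correct* if $\mu\in K$, which we do not assume unless we say so.

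### 2.2. Notation and lemma

Connectedness and components of a subset of $V$ refer to the graph that joins comparable elements. Throughout, $P$ is connected (see Remark 3.1). A *lower set* contains everything below each of its elements, and an *upper set* is defined dually. We write $s$ for the number of minimal elements of $P$ plus the number of maximal elements. For $S\subset V$, the *width* $\omega(S)$ is the largest size of an antichain in $S$. By Dilworth's (1950) theorem, $S$ can be partitioned into $\omega(S)$ chains.

A *pooling* of $P$ is an order obtained by turning some (possibly none) of its inequalities into equalities and identifying the elements that are then forced to be equal. For $t\ge1$, let $\mathrm{LO}_t$ be the loop ordering
$$\theta_0\le\theta_j\le\theta_{t+1}\qquad(j=1,\dots,t).$$

**Definition 2.1.** The *loop number* $\lambda=\lambda(P)$ is the largest $t$ such that $\mathrm{LO}_t$ is a pooling of $P$. If there is no such $t$, we put $\lambda=1$.

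Pooling cannot increase $\lambda$. Elements from different middle classes of a loop are incomparable, so $\lambda\le\omega(V)$. The classes of a pooling are connected in the Hasse diagram of $P$, and its covering relations come from edges of that diagram. Hence $\lambda\le t$ if the Hasse diagram has no $K_{2,t+1}$ minor. This gives the following examples.

* If the Hasse diagram is a tree, then $\lambda=1$. This includes the SO, the TO and the umbrella ordering.
* If the Hasse diagram is outerplanar, then $\lambda\le2$.
* The matrix order is the product of two chains of sizes $a,b\ge2$. It has $\lambda=\min(a,b)$, as we see by pooling each side of a longest antidiagonal.

Next, a *dyadic system* is a family of intervals $z+2^h[j,j+1)$, where $z$ is fixed, $j\in\mathbb Z$, and $h$ ranges over the integers up to some $h_0$. Let $l,u\in\mathbb R^V$. If $l_v<u_v$ and some member of the system contains $[l_v,u_v]$, let $J(v)$ be the smallest such member. Put $S_J=\{v: J(v)=J\}$. The following lemma is the combinatorial core of the paper.

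**Lemma 2.1.** Let $l$ and $u$ be isotone vectors that take $m$ and $m'$ distinct values, and suppose that all their level sets are connected. Then, for every dyadic system,
$$\sum_J\omega(S_J)\le\lambda^2\{27s+16(m+m')\}.$$

The proof is in Appendix 1.

### 2.3. Maximum likelihood estimators and the criterion

Give $\mathbb R^{k^*}$ the inner product $\langle x,x'\rangle=\sigma^{-2}\sum_iN_ix_ix_i'$, and let $\bar Y$ be the vector of cluster means. Then $\varepsilon=\bar Y-\mu$ is standard normal for this inner product. The maximum likelihood estimator $\hat\mu$ is the projection of $\bar Y$ onto $K$. Define
$$f=\hat\mu-\mu,\qquad\mathcal L=\|f\|^2,\qquad R=\mathrm E[\mathcal L],\qquad D=\mathrm E[\hat m],$$
where $\hat m$ is the number of distinct entries of $\hat\mu$.

We recall some standard facts (see Robertson *et al.*, 1988; Meyer and Woodroofe, 2000). Let $y_v$ be the mean of the observations in $Q_v$, and let $w_v=\sigma^{-2}\sum_{i\in Q_v}N_i$. The fitted vector $\hat\theta$ is the isotonic regression of $y$ with weights $w$. A component of a level set of $\hat\theta$ can be moved slightly up or down without violating the order, so its value is the weighted mean of $y$ over it.

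Outside finitely many hyperplanes, distinct subsets of $V$ have distinct weighted means. There the level sets of $\hat\theta$ are connected and, by continuity, locally constant. Consequently, $\hat\theta_v$ has no atoms, and almost everywhere the map $\bar Y\mapsto\hat\mu$ is locally an orthogonal projection of rank $\hat m$. Moreover,
$$\pi_v:=\partial\hat\theta_v/\partial y_v\ge0,\qquad\sum_v\pi_v=\hat m .$$
Stein's identity therefore gives $D=\mathrm E\langle\varepsilon,f\rangle$.

As in Chatterjee (2014), we use the function
$$F(\varepsilon)=\max_{x\in K}\Big\{\langle\varepsilon,x-\mu\rangle-\tfrac12\|x-\mu\|^2\Big\}=\langle\varepsilon,f\rangle-\tfrac12\mathcal L,\qquad\mathrm E[F]=D-\tfrac12R.\tag{2.1}$$

Let $\hat\sigma^2=N^{-1}\sum_{i,j}(Y_{ij}-\hat\mu_i)^2$ and $\bar\sigma^2=N^{-1}\sum_{i,j}(Y_{ij}-\bar Y_i)^2$. The criterion of Inatsu (2016b), written for a general order, is
$$C_p=(\nu-2)\frac{\hat\sigma^2}{\bar\sigma^2}+2(\hat m+1).$$
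Put $G=\|\bar Y-\hat\mu\|^2$ and $\hat a=N\bar\sigma^2/\{(\nu-2)\sigma^2\}$. Then $(\nu-2)\hat a\sim\chi^2_\nu$ is independent of $\bar Y$, and
$$C_p=\nu+\frac{G+2\hat a\hat m}{\hat a},\qquad G=\|\varepsilon\|^2+\mathcal L-2\langle\varepsilon,f\rangle.\tag{2.2}$$
Hence $\mathrm E[C_p]=N+R$, which is the prediction risk. By completeness, $C_p$ is its UMVUE.

## 3. Number of levels and risk of the candidate model

In this section, we compare $D$ with $R$.

**Theorem 3.1.** There is an absolute constant $C_0\ge1$ such that, for every candidate model, all sample sizes and all true parameters,
$$D\le C_0\lambda^2R.$$

The proof is in Appendices 2 and 3. The next theorem shows that the loop number is the right quantity. Let $\kappa(P)$ be the supremum of $D/R$ over all designs, all true parameters and all candidate models whose order is a pooling of $P$.

**Theorem 3.2.** For every finite connected order $P$,
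$$\frac{\sqrt{\lambda(P)}}{11}\le\kappa(P)\le C_0\lambda(P)^2.$$

The upper bound follows from Theorem 3.1. The lower bound is proved in Section 5.

Al-Ghattas (2026) showed that tightening a correct convex constraint can increase the risk. Theorem 3.1 limits this effect.

**Corollary 3.1.** Suppose that the candidate model is correct. Then $R\le D\le C_0\lambda^2R$. Moreover, if $K'\subset K$ is closed and convex and contains $\mu$, the risk $R'$ of the projection onto $K'$ satisfies $R'\le2C_0\lambda^2R$.

**Proof.** Since $\mu\in K$, we have $\langle\varepsilon,f\rangle\ge\|f\|^2$, which gives $R\le D$. The same inequality for $K'$ shows that the maximum in (2.1), taken over $K'$, is at least half the loss of the projection onto $K'$. Hence $R'\le2\mathrm E[F]\le2D$. □

**Remark 3.1.** Both $D$ and $R$ are additive over the components of a disconnected order. Thus Theorem 3.1 and Theorem 4.1 below hold for disconnected orders too, with $\lambda$ the largest loop number of a component.

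## 4. Efficiency of the $C_p$ criterion

In this section, $\mathcal F$ is a finite family of candidate models, and $\hat{\mathcal M}$ is any minimizer of $C_p$ over $\mathcal F$. The letters $C$ and $c$ denote positive absolute constants.

**Theorem 4.1.** Suppose that every model in $\mathcal F$ has loop number at most $\Lambda$. Let $0<\delta\le1$ and $x\ge0$. Then
$$\mathcal L_{\hat{\mathcal M}}\le(1+\delta)\min_{\mathcal M\in\mathcal F}\min\{\mathcal L_{\mathcal M},R_{\mathcal M}\}+\delta x$$
with probability at least
$$1-C\sum_{\mathcal M\in\mathcal F}\exp\Big\{-\frac{c\delta^2(R_{\mathcal M}+x)}{\Lambda^2}\Big\}-C\exp\Big(-\frac{c\delta^2\nu}{\Lambda^4}\Big).$$

**Proof.** Put $\kappa=C_0\Lambda^2$, $\eta=\delta/20$ and $\rho_{\mathcal M}=R_{\mathcal M}+x$. By Theorem 3.1, Lemma E of Appendix 2 applies to every model. Outside an event whose probability is bounded by the term containing the sum, all models satisfy
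$$|\mathcal L-R|\le\eta\rho,\qquad|\langle\varepsilon,f\rangle-\hat m|\le\eta\rho,\qquad\hat m\le4\kappa\rho .$$
By (2.2), they then satisfy
$$\big|G+2a\hat m-\|\varepsilon\|^2-R\big|\le4\eta\rho\qquad\text{for every $a$ with }|a-1|\le\eta/(8\kappa).\tag{4.1}$$
By the chi-squared tail bound, $|\hat a-1|\le\eta/(8\kappa)$ except with probability $C\exp(-c\delta^2\nu/\Lambda^4)$.

Let $\mathcal M_0$ minimize the risk. Since $\hat{\mathcal M}$ minimizes $G+2\hat a\hat m$, (4.1) gives $(1-4\eta)\rho_{\hat{\mathcal M}}\le(1+4\eta)\rho_{\mathcal M_0}$. In addition, $\mathcal L_{\hat{\mathcal M}}+x\le(1+\eta)\rho_{\hat{\mathcal M}}$, and every model has $\min\{\mathcal L,R\}+x\ge(1-\eta)\rho_{\mathcal M_0}$. The theorem follows because
$$\frac{(1+\eta)(1+4\eta)}{(1-\eta)(1-4\eta)}\le1+20\eta\qquad(0<\eta\le1/20).\qquad\square$$

For $M$ candidates and $0<\alpha\le1/2$, we can choose $x$ so that the term containing the sum is at most $\alpha$. The remainder $\delta x$ is then $C\Lambda^2\delta^{-1}\log(M/\alpha)$, which involves neither $k^*$ nor the sample sizes.

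Next, consider a sequence of designs, true parameters and families $\mathcal F_n$. We use the following conditions, of which the second is that of Shibata (1981):

(C1) $\nu\to\infty$.

(C2) $\sum_{\mathcal M\in\mathcal F_n}q^{R_{\mathcal M}}\to0$ for every $q\in(0,1)$.

Let $\mathcal P$ be a class of finite connected orders. We say that $C_p$ is *efficient for* $\mathcal P$ if
$$\mathcal L_{\hat{\mathcal M}}\big/\min_{\mathcal M\in\mathcal F_n}\mathcal L_{\mathcal M}\to1\quad\text{in probability}\tag{4.2}$$
along every sequence that satisfies (C1) and (C2) and whose candidate models have orders in $\mathcal P$.

**Theorem 4.2.** Let $\mathcal P$ be a class of finite connected orders that is closed under pooling. The following three statements are equivalent:

(1) $\sup_{P\in\mathcal P}\lambda(P)<\infty$.

(2) $\sup_{P\in\mathcal P}\kappa(P)<\infty$.

(3) $C_p$ is efficient for $\mathcal P$.

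If they fail, there is a sequence that satisfies (C1) and (C2), has $N_i=2$ for all $i$, and has only two candidates $\mathcal M_1,\mathcal M_2$, both correct and with orders in $\mathcal P$, such that
$$\mathrm P(\hat{\mathcal M}=\mathcal M_2)\to\tfrac12,\qquad\mathcal L_{\mathcal M_2}/\mathcal L_{\mathcal M_1}\to\infty\ \text{ in probability}.$$

**Proof.** Theorem 3.2 shows that (1) and (2) are equivalent. Theorem 4.1 with $x=0$ shows that (1) implies (3). If (1) fails, then $\mathcal P$ contains $\mathrm{LO}_t$ for arbitrarily large $t$, and hence for every $t$. The required sequence is constructed from these orders in Section 5, and it violates (3). □

The positive result carries over to the AIC of Inatsu (2016a, b), which is $N\log\hat\sigma^2+2\hat m$ up to a constant.

**Corollary 4.1.** Assume bounded loop numbers, (C2), $k^*/N\to0$ and $\min_{\mathcal M}R_{\mathcal M}/N\to0$. Then (4.2) holds for any minimizer of the AIC.

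**Proof.** Let $\tilde{\mathcal M}$ minimize the AIC, and put $S=(\nu-2)\hat a$, so that $N\hat\sigma^2/\sigma^2=S+G$. By the mean value theorem,
$$G_{\tilde{\mathcal M}}+2a\hat m_{\tilde{\mathcal M}}\le G_{\mathcal M_0}+2a\hat m_{\mathcal M_0}$$
for some $a$ between $(S+G_{\tilde{\mathcal M}})/N$ and $(S+G_{\mathcal M_0})/N$. Now $S/N\to1$ and $G_{\mathcal M_0}\le2\|\varepsilon\|^2+2\mathcal L_{\mathcal M_0}=o_p(N)$. Also, $S+G_{\tilde{\mathcal M}}\le e^{2k^*/N}(S+G_{\mathcal M_0})$. Hence $a\to1$ in probability, and the argument following (4.1) applies. □

## 5. Failure under the loop ordering

In this section, we prove the converse parts of Theorems 3.2 and 4.2. Fix integers $n\ge1$, $r\ge0$, $W\ge1$ and a number $g>0$. Let $\sigma^2=2$ and $N_i=2$ for all $i$. Divide the clusters into the following groups:

* a bottom group and a top group, with $W^2$ clusters each;
* $n$ light groups, with one cluster each;
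* $r$ medium groups, with $W$ clusters each.

The true mean is $g$ on the top group and $0$ elsewhere. Both candidates require the mean to be constant on each group and to lie between the bottom and top means. In $\mathcal M_1$, the medium groups are pooled with the bottom, so the order is $\mathrm{LO}_n$. In $\mathcal M_2$, defined for $r\ge1$, the light groups are pooled with the bottom, so the order is $\mathrm{LO}_r$. Both models are correct.

Let $\beta,\beta',\xi_1,\dots,\xi_n,\zeta_1,\dots,\zeta_r$ be the standardized errors of the bottom, top, light and medium group means. They are independent standard normal variables, and we keep them fixed as $W$ varies. Put $b=\beta^2+\beta'^2$ and $\psi(x)=\min\{x_+,g\}$. Let $\phi$ be the standard normal density.

**Lemma 5.1.** As $W\to\infty$, the triple $(\mathcal L,\langle\varepsilon,f\rangle,\hat m)$ converges almost surely and in mean to
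$$\Big(b+\sum_i\psi(\xi_i)^2,\ \ b+\sum_i\xi_i\psi(\xi_i),\ \ 2+\sum_i1_{\{0<\xi_i<g\}}\Big)\quad\text{for }\mathcal M_1,$$
$$\Big(b+\sum_j(\zeta_j)_+^2,\ \ b+\sum_j(\zeta_j)_+^2,\ \ 2+\sum_j1_{\{\zeta_j>0\}}\Big)\quad\text{for }\mathcal M_2.$$

**Proof.** The models are correct and projections are contractions. Hence $\mathcal L$ and $|\langle\varepsilon,f\rangle|$ are at most $b+\sum\xi_i^2+\sum\zeta_j^2$. This gives domination. It also shows that the fitted bottom and top values $\hat\theta_-,\hat\theta_+$ are within $O(1/W)$ of $0$ and $g$.

Each unpooled middle group is fitted by its mean, $\xi_i$ or $\zeta_j/\sqrt W$, truncated to $[\hat\theta_-,\hat\theta_+]$. Since $\hat\theta_\pm$ are weighted means over their level sets, we have $W\hat\theta_-\to\beta$ and $W(\hat\theta_+-g)\to\beta'$. A middle group fitted by $\hat\theta_-$ contributes $o(1)$ to $\mathcal L$ and to $\langle\varepsilon,f\rangle$. The stated limits follow. □

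**Proof of the lower bound in Theorem 3.2.** If $\lambda=1$, pool all elements and take $\mu$ constant, so that $D=R=1$. Otherwise, use $\mathcal M_1$ with $n=\lambda$, $r=0$ and $g=\lambda^{-1/2}$. By Lemma 5.1, the limit of $R$ is at most $2+ng^2/2=5/2$, and the limit of $D$ is at least $ng\phi(1)=\phi(1)\sqrt\lambda$. Finally, $2\phi(1)/5>1/11$. □

**Construction for Theorem 4.2.** Take $g=n^{-2/5}$ and $r=\lceil n^{1/4}\rceil$. First let $W\to\infty$ with $n$ fixed. Then $\hat a\to1$ in probability. By (2.2) and Lemma 5.1, $C_p(\mathcal M_1)-C_p(\mathcal M_2)$ converges in distribution to
$$X_n=\sum_{i=1}^n\Big\{\psi(\xi_i)^2-2\xi_i\psi(\xi_i)+2\cdot1_{\{0<\xi_i<g\}}\Big\}-\sum_{j=1}^r\Big\{2\cdot1_{\{\zeta_j>0\}}-(\zeta_j)_+^2\Big\}.$$

Now let $n\to\infty$. The second sum is $O_p(n^{1/4})$. By Stein's identity, the first sum has mean $n\mathrm E[\psi(\xi_1)^2]\sim n^{1/5}/2$. Its part $\sum_i\{\psi(\xi_i)^2-2\xi_i\psi(\xi_i)\}$ has variance $O(ng^2)=O(n^{1/5})$. Its remaining part is twice a binomial variable with mean asymptotic to $\phi(0)n^{3/5}$. Therefore, $n^{-3/10}X_n$ converges in distribution to $N(0,4\phi(0))$.

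Meanwhile, the limiting risks are asymptotic to $n^{1/5}/2$ for $\mathcal M_1$ and $n^{1/4}/2$ for $\mathcal M_2$. The limiting loss of $\mathcal M_1$ is $O_p(n^{1/5})$, and that of $\mathcal M_2$ is $(1/2+o_p(1))n^{1/4}$. If $W=W_n$ grows fast enough, all these asymptotic statements hold for the actual sequence. Both risks diverge, so (C2) holds, and (C1) is clear. This proves the last assertion of Theorem 4.2. □

## 6. Conclusion

For normal ANOVA models and classes of connected orders closed under pooling, we characterized when the unbiased $C_p$ criterion is efficient under (C1) and (C2). The condition is that the loop numbers are bounded. The same condition decides whether the expected number of fitted levels is uniformly bounded by a multiple of the risk. In particular, the $\mathrm{TO}C_p$ of Inatsu (2016b) is efficient under (C1) and (C2).

We have not determined the exact growth of $\kappa(P)$ between $\sqrt\lambda$ and $\lambda^2$. The converse results are worst-case statements over designs and poolings. They do not assert a failure for any particular balanced, unpooled matrix order.

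## Appendix 1: Proof of Lemma 2.1

We first bound one antichain, then a sequence of antichains, and finally the sum in Lemma 2.1.

**Lemma A.** Let $V$ be the disjoint union of a lower set $L$, an antichain $A$ and an upper set $U$. Call a component of $L$ or $U$ *active* if it contains an element comparable with an element of $A$. Let $n_L$ and $n_U$ be the numbers of active components of $L$ and $U$. Let $e(A)$ be the number of elements of $A$ that are minimal or maximal in $V$. Then
$$|A|\le e(A)+(\lambda+1)(n_L+n_U).$$

**Proof.** Everything strictly below an element of $A$ lies in $L$, and everything strictly above it lies in $U$. Move the elements of $A$ that are minimal in $V$ to $L$, and then those that are maximal in $V$ to $U$. This creates no active component.

Next, whenever an element of $A$ lies above two components of $L$, move it to $L$. Whenever one lies below two components of $U$, move it to $U$. Each such move preserves the hypotheses and reduces $n_L+n_U$. Thus at most $e(A)+n_L+n_U$ elements are moved in total.

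Each remaining element of $A$ lies above exactly one component of $L$ and below exactly one component of $U$. Regard it as an edge joining these two components. We obtain a multigraph $H$ with at most $n_L+n_U$ vertices.

We claim that, for a vertex $X$ and a connected subgraph $H'$ of $H-X$, at most $\lambda$ edges join $X$ to $H'$. By symmetry, assume that $X$ is a component of $U$. Let $A_X$ be the set of edges at $X$. Then $X\cup A_X$ is an upper set. The vertices and edges of $H'$ form a connected subset of its complement. Let $L^\circ$ be the component of that complement which contains them, and note that $L^\circ$ is a lower set. Let $A^\circ$ be the set of elements of $A_X$ whose lower endpoint lies in $L^\circ$, and put $U^\circ=V\setminus(L^\circ\cup A^\circ)$.

The set $L^\circ\cup A^\circ$ is a lower set, so $U^\circ$ is an upper set. It consists of $X$, the set $A_X\setminus A^\circ$, and the other components of $V\setminus(X\cup A_X)$. Since $V$ is connected, each of these other components is adjacent to $X\cup A_X$. None is adjacent to $A^\circ$, because all elements comparable with $A^\circ$ and outside it lie in $L^\circ\cup X$. Hence $U^\circ$ is connected.

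If $A^\circ\neq\emptyset$, pooling $L^\circ$ and pooling $U^\circ$ produces $\mathrm{LO}_{|A^\circ|}$. Thus $|A^\circ|\le\lambda$. All edges from $X$ to $H'$ belong to $A^\circ$, so the claim follows.

Take any nonempty induced subgraph of $H$ and a spanning tree of one of its components. By the claim, a leaf of this tree has degree at most $\lambda$ in the subgraph. Deleting such vertices one at a time shows that $H$ has at most $\lambda(n_L+n_U)$ edges. □

**Lemma B.** Let $\tau$ be isotone on $V$. For each value $t$ of $\tau$, let $A_t\subset\{\tau=t\}$ be an antichain. Suppose that $A_t$ meets at most $p_t$ components of $\{\tau\le t\}$ and at most $q_t$ components of $\{\tau\ge t\}$. Then
$$\sum_t|A_t|\le\lambda\Big\{3s+2\sum_t(p_t+q_t)\Big\}.$$

**Proof.** For a lower set $L$, let $\varrho(L)$ be the number of minimal elements of $V$ in $L$ minus the number of components of $L$. Suppose that $L\subset L'$ are lower sets, and that $n$ specified components of $L$ lie in at most $p$ components of $L'$. Every component of $L'$ that is disjoint from $L$ contains a new minimal element. Therefore,
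$$\varrho(L')-\varrho(L)\ge n-p.\tag{B.1}$$
In particular, $\varrho$ is nondecreasing.

Let $U_t$ consist of $\{\tau>t\}$ and all elements strictly above an element of $A_t$. Put $L_t=V\setminus(A_t\cup U_t)$. Then Lemma A applies to $(L_t,A_t,U_t)$, and $\{\tau<t\}\subset L_t\subset\{\tau\le t\}$. Each active component of $L_t$ lies in a component of $\{\tau\le t\}$ that meets $A_t$. By (B.1),
$$n_{L_t}\le p_t+\varrho(\{\tau\le t\})-\varrho(\{\tau<t\}).$$
The differences telescope to at most the number of minimal elements. The dual argument bounds $\sum_tn_{U_t}$, so
$$\sum_t(n_{L_t}+n_{U_t})\le s+\sum_t(p_t+q_t).$$
Since $\sum_te(A_t)\le s$ and $\lambda\ge1$, Lemma A gives the result. □

**Proof of Lemma 2.1.** Apply Lemma B with $\tau=l$, taking a largest antichain in each level set. The level sets are connected, so we may take $p_t=q_t=1$. By Dilworth's theorem, the level sets of $l$ can be partitioned into a total of at most $\lambda(3s+4m)$ chains, which we call $l$-chains. Define $u$-chains in the same way. The total number $n_0$ of chains of both kinds satisfies
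$$n_0\le\lambda\{6s+4(m+m')\}.$$
The *position* of an $l$-chain or a $u$-chain is the value of $l$ or $u$ on it.

Let $t(J)$ be the midpoint of $J$, and let $J^-$ and $J^+$ be its halves. Distinct intervals have distinct midpoints. For $v\in S_J$, we have $l_v\in J^-$ and $u_v\in J^+$.

We check that $v\mapsto t(J(v))$ is isotone. Let $v\preceq v'$, and suppose that $J=J(v)$ and $J'=J(v')$ differ.

* If they are disjoint, then $l_v\le l_{v'}$ puts $J$ to the left of $J'$.
* If $J'\subset J$, then $u_{v'}\ge u_v\ge t(J)$ gives $J'\subset J^+$.
* If $J\subset J'$, then $l_v\le l_{v'}<t(J')$ gives $J\subset J'^-$.

In all cases, $t(J)<t(J')$.

For each nonempty $S_J$, choose a largest antichain $A_J\subset S_J$, and put $A=\bigcup_JA_J$. We may assume $A\ne\emptyset$. Define
$$\tau(v)=\max\{t(J(a)):a\in A,\ a\preceq v\},$$
using the smallest of the midpoints $t(J(a))$ when no such $a$ exists. Then $\tau$ is isotone and equals $t(J)$ on $A_J$.

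Now form a multigraph whose vertices are the $n_0$ chains. Each $a\in A$ is an edge joining its $l$-chain to its $u$-chain. Insert the edge sets $A_J$ in nondecreasing order of the length $|J|$.

Consider the moment just before $A_J$ is inserted. Each interval treated earlier is contained in $J^-$, contained in $J^+$, or disjoint from $J$. So a component with one vertex positioned in $J^\pm$ uses only edges from sets $A_{J'}$ with $J'\subset J^\pm$. Let $A_J$ touch $p_J$ components in $J^-$ and $q_J$ components in $J^+$. After the insertion, these form at most $\min(p_J,q_J)$ components. The number of components thus falls by at least $(p_J+q_J)/2$, and
$$\sum_J(p_J+q_J)\le2n_0.$$

Two edges with a common vertex lie on one chain, so they are comparable in $V$. Also, $\tau<t(J)$ on $A_{J'}$ when $J'\subset J^-$. Hence elements of $A_J$ that touch the same component in $J^-$ are connected within $\{\tau\le t(J)\}$. It follows that $A_J$ meets at most $p_J$ components of $\{\tau\le t(J)\}$. Likewise, it meets at most $q_J$ components of $\{\tau\ge t(J)\}$. Lemma B gives
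$$\sum_J|A_J|\le\lambda(3s+4n_0)\le\lambda^2\{27s+16(m+m')\}.\qquad\square$$

## Appendix 2: Technical lemmas

In Lemmas C and D, we assume that each $Q_v$ is a single cluster. Thus $\hat\mu=\hat\theta$, and the $\varepsilon_v\sim N(0,1/w_v)$ are independent. Write $w(S)=\sum_{v\in S}w_v$. For a Lipschitz function $\psi$, Stein's identity reads
$$\mathrm E[w_v\varepsilon_v\psi(\hat\theta_v)]=\mathrm E[\pi_v\psi'(\hat\theta_v)].\tag{C.1}$$

The first lemma shows that a fixed share of $D$ comes from fitted values lying between those of two independent replications, unless $D$ is already of order $R$.

**Lemma C.** Let $\theta^1$ and $\theta^2$ be independent copies of $\hat\theta$, also independent of $\hat\theta$. Put
$$T=\mathrm E\Big[\sum_v\pi_v1_{\{\theta^1_v<\hat\theta_v<\theta^2_v\}}\Big].$$
Then $D\le8R+24T$.

**Proof.** Let $\Phi_v$ be the continuous distribution function of $\hat\theta_v$, and put $x_v=\Phi_v(\hat\theta_v)$. Then $T=\sum_v\mathrm E[\pi_vx_v(1-x_v)]$.

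Take independent copies $\varepsilon^1,\dots,\varepsilon^9$ of $\varepsilon$, with fits $\theta^1,\dots,\theta^9$. The vector $\varepsilon^*=(\varepsilon^1+\dots+\varepsilon^9)/3$ has the same law as $\varepsilon$. The coordinatewise maximum $\theta^*=\max_i\theta^i$ belongs to $K$, and $\mathrm E\|\theta^*-\mu\|^2\le9R$. By (2.1),
$$\mathrm E\langle\varepsilon^*,\theta^*\rangle\le\mathrm E[F]+\tfrac92R=D+4R.$$
On the other hand, symmetry and (C.1), applied conditionally on $\theta^2,\dots,\theta^9$, give
$$\mathrm E\langle\varepsilon^*,\theta^*\rangle=3\,\mathrm E\langle\varepsilon^1,\theta^*\rangle=3\sum_v\mathrm E[\pi_vx_v^8].$$
The coordinatewise minimum gives the same bound with $1-x_v$ in place of $x_v$. For $0\le x\le1$,
$$1-x^8-(1-x)^8=x(1-x)\sum_{i=0}^6\{x^i+(1-x)^i\}\le8x(1-x).$$
Put $x=x_v$, multiply by $\pi_v$, sum over $v$ and take expectations. We obtain $D\le\frac23(D+4R)+8T$. □

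**Lemma D.** For every $S\subset V$ and every bounded interval $J$,
$$\sum_{v\in S}\mathrm E[\pi_v1_{\{\hat\theta_v\in J\}}]\le|J|\sqrt{\omega(S)w(S)}.$$

**Proof.** By (C.1) with $\psi(x)=\int_J1_{\{x>t\}}dt$, the left side equals
$$\int_J\mathrm E\Big[\sum_{v\in S}w_v\varepsilon_v1_{\{\hat\theta_v>t\}}\Big]dt.$$
Partition $S$ into $\omega(S)$ chains. On a chain $B$, the set $\{\hat\theta>t\}$ is a final segment. The sums of $w_v\varepsilon_v$ over final segments are distributed as a Brownian motion at times in $[0,w(B)]$. Their expected maximum is therefore at most $\sqrt{2w(B)/\pi}\le\sqrt{w(B)}$. Summing over the chains and using the Cauchy–Schwarz inequality proves the lemma. □

The last lemma holds for any candidate model and is used only in Section 4. It combines standard tools: Gaussian concentration and the Poincaré inequality (Boucheron *et al.*, 2013, Theorems 5.6 and 3.20), and the Gaussian change of variables formula in the manner of Ramer (1974).

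**Lemma E.** Suppose that $D\le\kappa R$ with $\kappa\ge1$. Let $\rho\ge R$ and $0<\eta\le1$, and put $\Delta=\langle\varepsilon,f\rangle-\hat m$. With probability at least $1-C\exp(-c\eta^2\rho/\kappa)$,
$$|\mathcal L-R|\le\eta\rho,\qquad|\Delta|\le\eta\rho,\qquad\hat m\le4\kappa\rho.$$

**Proof.** We may assume $\eta^2\rho\ge100$. The variable $\sqrt{\mathcal L}$ is a 1-Lipschitz function of $\varepsilon$, so its variance is at most one, and $|\mathrm E\sqrt{\mathcal L}-\sqrt R|\le1\le\eta\sqrt\rho/10$. Except with probability $2e^{-\eta^2\rho/32}$, it is within $\eta\sqrt\rho/4$ of its mean. In that case $|\mathcal L-R|\le\eta\rho$, and so $\mathcal L\le2\rho$.

Let $\tilde F$ be the maximum in (2.1) restricted to $\|x-\mu\|^2\le2\rho$. It is $\sqrt{2\rho}$-Lipschitz and has mean at most $D\le\kappa\rho$. Hence $\tilde F\le\kappa\rho+\rho/2$ except with probability $e^{-\rho/16}$. Since $F=\tilde F$ when $\mathcal L\le2\rho$, on these two events we have
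$$\hat m=F+\tfrac12\mathcal L-\Delta\le\tfrac52\kappa\rho+|\Delta|.\tag{E.1}$$

For $|t|\le1/2$, the map $\varepsilon\mapsto\varepsilon-tf(\varepsilon)$ is a bi-Lipschitz bijection, because $f$ is 1-Lipschitz. Its Jacobian is $(1-t)^{\hat m}$ almost everywhere. Changing variables in the normal density gives
$$\mathrm E\big[(1-t)^{\hat m}\exp\{t\langle\varepsilon,f\rangle-t^2\mathcal L/2\}\big]=1.$$
Since $\log(1-t)\ge-t-t^2$, we get $\mathrm E\exp\{t\Delta-t^2(\mathcal L/2+\hat m)\}\le1$. Thus, for $0<t\le1/2$ and $z>0$, except with probability $2e^{-z}$,
$$|\Delta|\le t(\mathcal L/2+\hat m)+z/t.$$
Together with (E.1), this gives $|\Delta|\le7t\kappa\rho+2z/t$. Choose $t=\eta/(14\kappa)$ and $z=\eta^2\rho/(56\kappa)$. Then $|\Delta|\le\eta\rho$, and (E.1) gives $\hat m\le4\kappa\rho$. □

## Appendix 3: Proof of Theorem 3.1

The loss equals $\sum_vw_v(\hat\theta_v-\mathrm E[y_v])^2$ plus a nonnegative constant. We may therefore merge the clusters in each $Q_v$ and work in the setting of Lemmas C and D.

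First, we bound $s$. If $v$ is maximal, then $\hat\theta_v\ge y_v$, since otherwise raising $\hat\theta_v$ would improve the fit. Hence $w_v\mathrm E[(\hat\theta_v-\mu_v)_+^2]\ge1/2$. The same holds for the negative part when $v$ is minimal. Therefore,
$$s\le2R.\tag{F.1}$$

Next, we bound $T$. Condition on $\theta^1=l$ and $\theta^2=u$. Almost surely, these vectors have connected level sets. Let $m$ and $m'$ be their numbers of levels, and put
$$d_v=(u_v-l_v)_+,\qquad T_v=\mathrm E[\pi_v1_{\{l_v<\hat\theta_v<u_v\}}]\ge0.$$
Choose $h_0$ with $2^{h_0}\ge4\max_vd_v$, and take the dyadic system with shift $z$ uniform on $[0,2^{h_0})$. Call $v$ *good* if $d_v>0$, $J(v)$ is defined, and $|J(v)|\le4d_v$.

If $d_v>0$, take $h$ with $2d_v\le2^h<4d_v$. The interval $[l_v,u_v]$ lies in a member of length $2^h$ with probability $1-d_v2^{-h}\ge1/2$. So $v$ is good with probability at least $1/2$. Since $T_v=0$ when $d_v=0$, we can fix a shift for which the good elements carry at least half of $\sum_vT_v$.

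Let $S_J'$ be the set of good elements of $S_J$. By Lemma D, the Cauchy–Schwarz inequality and Lemma 2.1,
$$\begin{aligned}\sum_vT_v&\le2\sum_J|J|\sqrt{\omega(S_J)\,w(S'_J)}\\&\le2\Big\{\sum_J\omega(S_J)\Big\}^{1/2}\Big\{\sum_J|J|^2w(S'_J)\Big\}^{1/2}\\&\le8\lambda\{27s+16(m+m')\}^{1/2}\,\|d\|.\end{aligned}$$

Now take expectations over $\theta^1$ and $\theta^2$. We have $\mathrm E[m]=\mathrm E[m']=D$. By symmetry, $\mathrm E\|d\|^2=\frac12\mathrm E\|\theta^1-\theta^2\|^2\le R$. The Cauchy–Schwarz inequality and (F.1) give
$$T\le8\lambda\sqrt{R(54R+32D)}.$$
Hence, by Lemma C,
$$D\le8R+192\lambda\sqrt{R(54R+32D)}.$$
If $D\le54R$, there is nothing to prove. Otherwise, this inequality gives $\frac{46}{54}D\le192\lambda\sqrt{33RD}$. In both cases $D\le C_0\lambda^2R$ with $C_0=2\times10^6$, a value that we have not tried to optimize. □
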